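\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\bf A short proof for the Quadratic Assignment Problem with a
down-benevolent Toeplitz matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\c{C}ela, Deineko and Woeginger proved that the identity permutation solves the
Quadratic Assignment Problem if one coefficient matrix is both Robinson and
Kalmanson and the other is a down-benevolent Toeplitz matrix. We give a
self-contained proof of less than a page, which consists of a short induction
and a telescoping sum. The theorem of Deineko and Woeginger on circulant
matrices, on which the original proof rests, becomes a corollary. We also obtain
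short proofs for the up-benevolent case, for the combined case with cut
matrices in normal form, and for the associated recognition criterion.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given two real $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, the Quadratic
Assignment Problem $QAP(A,B)$ of Koopmans \& Beckmann \cite{KB} asks for the
minimum of
\[
Z_\pi(A,B)~:=~\sum_{x=1}^n\sum_{y=1}^n a_{\pi(x)\pi(y)}\,b_{xy}
\]
over all permutations $\pi$ of $\{1,\ldots,n\}$. The problem is NP-hard, but for
some classes of matrices an optimal permutation is known in advance; see the
book by \c{C}ela \cite{Cela}. Results of this kind for Toeplitz matrices $B$ are
due to Burkard, \c{C}ela, Rote \& Woeginger \cite{BCRW}, Deineko \& Woeginger
\cite{DW}, and Laurent \& Seminaroti \cite{LS}.

Our subject is the theorem of \c{C}ela, Deineko \& Woeginger
\cite[Theorem~3.4]{CDW} on the \emph{down-benevolent QAP}: the identity is
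optimal if $A$ is a Robinson and Kalmanson matrix and $B$ is a down-benevolent
Toeplitz matrix. Their proof writes $B$ as a circulant matrix minus a conic
combination of single stripes. The circulant part is settled by quoting the
theorem of \cite{DW}. Each stripe leads to a selection problem, which is solved
by two rounds of exchange arguments and a monotonicity argument.

The proof given here needs neither the quoted theorem nor any exchanges. The
task reduces to showing that, among the principal submatrices of $B$ of a given
size, those on consecutive indices have the largest sum. If $B$ is circulant, we
can rotate the index set away from $n$ and delete the last row and column. What
remains need not be circulant, but it is still down-benevolent. Thus the
circulant case of order $n$ follows at once from the down-benevolent case of
order $n-1$. A count of disjoint pairs takes care of the stripes and closes the
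induction.

\paragraph{Related work.}
To our knowledge this induction is new. The other ingredients have precedents.
The splitting of $B$ is the one in \cite[Lemma~3.2]{CDW}. The expansion of $A$
over intervals is used in \cite[Section~4.1]{CDW} for a recognition problem,
and it goes back to the cut decompositions of Bandelt \& Dress \cite{BD} and
Christopher, Farach \& Trick \cite{CFT}. Fogel, Jenatton, Bach \& d'Aspremont
\cite{FJBA} solve a QAP with $b_{xy}=(x-y)^2$ one interval at a time; see also
\cite[Proposition~1]{LS}. The strategy of passing to $0$-$1$ generators of a
cone is that of \cite{BCRW}, and the inequalities in our Lemmas~\ref{lem:one}
and~\ref{lem:two} are the $0$-$1$ cases of the theorem on benevolent matrices
proved there. For circulant $0$-$1$ matrices, Lemma~\ref{lem:one} is the
edge-isoperimetric inequality for powers of cycles, which Vasilev \cite{V}
treats by an extremal exchange argument. None of these results is assumed below.

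\section{Preliminaries and definitions}\label{sec:prelim}

An \emph{interval} is a set $[p,q]=\{p,p+1,\ldots,q\}$, and $[n]$ stands for
$[1,n]$. A \emph{conic combination} is a linear combination with non-negative
coefficients. The terminology for matrices follows \cite{CDW}.

\begin{definition}{\bf Monotonicity and four point conditions}\\
A symmetric matrix $A$ is a \emph{Robinson matrix} if
$a_{ik}\ge\max\{a_{ij},a_{jk}\}$ for $i<j<k$. It is a \emph{Kalmanson matrix} if
\[
a_{ik}+a_{jl}~\ge~\max\{a_{ij}+a_{kl},\;a_{il}+a_{jk}\}
\qquad\text{for } i<j<k<l.
\]
A non-negative matrix $B$ is a \emph{monotone anti-Monge matrix} if its rows and
columns are non-decreasing and $b_{ij}+b_{rs}\ge b_{is}+b_{rj}$ for $i<r$, $j<s$.
\end{definition}

\begin{definition}{\bf Diagonal structure}\\
A real function $f$ whose domain contains $[0,n-1]$ is \emph{down-benevolent of
order $n$} if $f(0)=0$,
\[
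f(1)\ge f(2)\ge\cdots\ge f(\lfloor n/2\rfloor),\qquad\text{and}\qquad
f(d)\ge f(n-d)\quad\text{for } 1\le d\le n/2.
\]
The $n\times n$ matrix $B$ with $b_{xy}=f(|x-y|)$ is then the
\emph{down-benevolent Toeplitz matrix} generated by $f$, and $-B$ is called
\emph{up-benevolent}. If moreover $f(d)=f(n-d)$ for $1\le d<n$, so that $B$ is
circulant, then $B$ is a \emph{DW-Toeplitz matrix}.
\end{definition}

\begin{definition}{\bf Block structure}\\
Partition $[n]$ into intervals $I_1,\ldots,I_m$, listed from left to right. The
\emph{cut matrix} with these \emph{blocks} has entry $0$ at $(i,j)$ if $i$ and
$j$ share a block, and entry $1$ otherwise. It is in \emph{CDW normal form} if
$|I_1|\le\cdots\le|I_m|$. A matrix is \emph{weak constant} if all its
off-diagonal entries are equal.
\end{definition}

The induction rests on the following property.

\begin{observation}\label{obs}
A down-benevolent function of order $n\ge2$ is also down-benevolent of order
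$n-1$.
\end{observation}
\begin{proof}
Only $f(d)\ge f(n-1-d)$ for $1\le d<(n-1)/2$ needs checking. Here $d+1\le n/2$,
so $f(d)\ge f(d+1)\ge f(n-1-d)$.
\end{proof}

\paragraph{Outline of the paper.}
Section~\ref{sec:down} proves the main theorem, using nothing but
Observation~\ref{obs}. The later sections apply the same tools to further
results of \cite{CDW}: the up-benevolent QAP in Section~\ref{sec:up}, the
combined QAP in Section~\ref{sec:comb}, and the recognition criterion in
Section~\ref{sec:conic}. Section~\ref{sec:concl} concludes.

\section{Special cases solved by the identity permutation}

\subsection{The down-benevolent QAP}\label{sec:down}

For $S\subseteq[n]$ put
\[
W_f(S)~:=\sum_{x,y\in S,\ x<y} f(y-x).
\]
This quantity is linear in $f$, and it takes the same value on all intervals of
a given size.

\begin{lemma}\label{lem:one}
If $f$ is down-benevolent of order $n$, then $W_f(S)\le W_f([k])$ for every
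$k$-element set $S\subseteq[n]$.
\end{lemma}
\begin{proof}
Fix $k$ and use induction on $n$. For $n=k$ we have $S=[k]$, so let $n>k$. Write
\begin{equation}\label{eq:split}
f=g-h,\qquad\text{where } g(d):=f(\min\{d,n-d\}).
\end{equation}
Then $g$ is down-benevolent of order $n$, and $h$ is non-negative and vanishes
for $d\le n/2$.

Since $g(d)=g(n-d)$, a cyclic shift of $S$ modulo $n$ does not change $W_g(S)$.
Some shift $S'$ of $S$ avoids $n$. By Observation~\ref{obs} the induction
hypothesis applies to $g$ and $S'\subseteq[n-1]$, and gives
$W_g(S)=W_g(S')\le W_g([k])$.

For $n/2<d<n$, the $n-d$ pairs $\{x,x+d\}\subseteq[n]$ are disjoint, so the $n-k$
points outside $S$ meet at most $n-k$ of them. Hence $S$ contains at least
$\max\{k-d,0\}$ of these pairs, which is exactly the number contained in $[k]$.
Thus $W_h(S)\ge W_h([k])$. Subtracting this from the inequality for $g$ proves
the lemma.
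\end{proof}

\begin{theorem}[{\cite[Theorem~3.4]{CDW}}]\label{thm:main}
Let $A$ be a Robinson and Kalmanson matrix, and let $B$ be a down-benevolent
Toeplitz matrix. Then the identity permutation is optimal for $QAP(A,B)$.
\end{theorem}
\begin{proof}
Border $A$ by a row $0$ and a column $n+1$ of zeros, and give the interval
$[p,q]$, $1\le p<q\le n$, the \emph{weight}
\begin{equation}\label{eq:weight}
w_{pq}~:=~a_{p-1,q}+a_{p,q+1}-a_{pq}-a_{p-1,q+1}.
\end{equation}
All weights other than $w_{1n}$ are non-negative. For $1<p<q<n$ this is a
Kalmanson inequality, and for $w_{1q}=a_{1,q+1}-a_{1q}$ and
$w_{pn}=a_{p-1,n}-a_{pn}$ it is a Robinson inequality. Telescoping gives
\begin{equation}\label{eq:tele}
a_{ij}~=~-\sum_{p=1}^{i}\sum_{q=j}^{n} w_{pq}\qquad\text{for } i<j,
\end{equation}
so $-a_{ij}$ is the total weight of the intervals containing both $i$ and $j$.
If $f$ generates $B$, it follows that
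\begin{equation}\label{eq:Z}
Z_\pi(A,B)~=~2\sum_{x<y}a_{\pi(x)\pi(y)}\,f(y-x)
~=~-2\sum_{p<q}w_{pq}\,W_f\bigl(\pi^{-1}[p,q]\bigr).
\end{equation}
The term with $[p,q]=[1,n]$ does not depend on $\pi$. In every other term
$w_{pq}\ge0$, and by Lemma~\ref{lem:one} the identity maximizes
$W_f(\pi^{-1}[p,q])$.
\end{proof}

This completes the proof of the main theorem. The result quoted in the original
proof can now be read off from (\ref{eq:Z}), which holds for every
symmetric~$A$.

\begin{corollary}[\cite{DW}]
If $A$ is a Kalmanson matrix and $B$ is a DW-Toeplitz matrix, then the identity
permutation is optimal for $QAP(A,B)$.
\end{corollary}
\begin{proof}
All rows of $B$ have the same sum $r$, so
$2W_f(S)-2W_f([n]\setminus S)=r(2|S|-n)$. Hence in (\ref{eq:Z}) the terms of
$[1,n]$, $[1,n-1]$ and $[2,n]$ do not depend on $\pi$. For $2\le q\le n-2$, the
terms of $[1,q]$ and $[q+1,n]$ merge, up to an additive constant, into one term
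of weight
\[
w_{1q}+w_{q+1,n}~=~a_{1,q+1}+a_{qn}-a_{1q}-a_{q+1,n}.
\]
This weight and the weights $w_{pq}$ with $1<p<q<n$ are non-negative by the
Kalmanson inequalities. Now apply Lemma~\ref{lem:one} to each term.
\end{proof}

\subsection{The up-benevolent QAP}\label{sec:up}

The induction also works for two nested sets. For $P\subseteq Q\subseteq[n]$ put
$W_f(P,Q):=\sum_{x\in P}\sum_{y\in Q}f(|x-y|)$. Call a pair of non-empty
intervals $I\subseteq J$ \emph{centered} if the numbers $u$ and $v$ of elements
of $J$ to the left and to the right of $I$ satisfy $|u-v|\le1$.

\begin{lemma}\label{lem:two}
Let $f$ be down-benevolent of order $n$, let $P\subseteq Q\subseteq[n]$, and let
$I\subseteq J$ be centered with $|I|=|P|=p$ and $|J|=|Q|=q$. Then
$W_f(P,Q)\le W_f(I,J)$.
\end{lemma}
\begin{proof}
Translate so that $J=[q]$, use induction on $n\ge q$, and split $f$ as in
(\ref{eq:split}). If $n=q$, then $W_g(P,Q)=W_g(I,J)$, because the matrix
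generated by $g$ has constant row sums. If $n>q$, shift $P$ and $Q$ together
cyclically until $Q$ avoids $n$. The induction hypothesis then gives
$W_g(P,Q)\le W_g(I,J)$.

In both cases it remains to show $W_h(P,Q)\ge W_h(I,J)$. Let $n/2<d<n$. The
$2(n-d)$ ordered pairs in $[n]$ at distance $d$ have distinct first entries and
distinct second entries. So at least $2(n-d)-(n-p)-(n-q)=p+q-2d$ of them lie in
$P\times Q$. As $u,v\le d$, the number lying in $I\times J$ is
\[
\max\{q-d-u,0\}+\max\{q-d-v,0\}~=~\max\{p+q-2d,0\},
\]
where the equality uses $|u-v|\le1$ and $u+v=q-p$.
\end{proof}

The \emph{cross} of a centered pair $I\subseteq J\subseteq[n]$ is the sum of the
indicator matrices of $I\times J$ and $J\times I$. In the sequence
$\langle1,3,5,\ldots,6,4,2\rangle$, the positions of the $p$ largest and of the
$q$ largest values form a centered pair. The \emph{PS monotone anti-Monge
matrices} of \cite{CDW} are conic combinations of the crosses of these pairs and
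of their translates within $[n]$. They are therefore covered by the next
statement.

\begin{theorem}[{\cite[Section~3.2]{CDW}}]
If $A$ is a conic combination of crosses and $B$ is an up-benevolent Toeplitz
matrix, then the identity permutation is optimal for $QAP(A,B)$.
\end{theorem}
\begin{proof}
Let $f$ generate $-B$. The cross of $(I,J)$ has objective value
$-2W_f(\pi^{-1}I,\pi^{-1}J)$, which the identity minimizes by
Lemma~\ref{lem:two}.
\end{proof}

\subsection{The combined QAP}\label{sec:comb}

The anti-Monge half of the next theorem is due to \c{C}ela, Deineko \& Woeginger
\cite{CDWblock}. We include a direct argument for it, which starts from the
generators of the anti-Monge cone known from \cite{RW,BCRW}.

\begin{theorem}[{\cite[Section~3.3]{CDW}}]\label{thm:comb}
Let $A$ be a conic combination of cut matrices in CDW normal form, let $B_1$ be
a monotone anti-Monge matrix, and let $B_2$ be a down-benevolent Toeplitz
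matrix. Then the identity permutation is optimal for $QAP(A,B_1+B_2)$.
\end{theorem}
\begin{proof}
By linearity we may treat $B=B_1$ and $B=B_2$ separately, and assume that $A$ is
a single cut matrix with blocks $I_1,\ldots,I_m$. Put $S_t=\pi^{-1}I_t$.
Minimizing $Z_\pi(A,B)$ means maximizing $\sum_t\sum_{x,y\in S_t}b_{xy}$. For
$B=B_2$ the identity does so by Lemma~\ref{lem:one}.

For $B=B_1$, add a row $0$ and a column $0$ of zeros. The differences
$b_{pq}-b_{p-1,q}-b_{p,q-1}+b_{p-1,q-1}$ are non-negative, and their sum over
$p\le x$, $q\le y$ is $b_{xy}$. So we may assume that $B$ is the indicator matrix
of $[p,n]\times[q,n]$. We must then maximize the scalar product
$\alpha\cdot\beta$, where $\alpha_t=|S_t\cap[p,n]|$ and
$\beta_t=|S_t\cap[q,n]|$.

Sort both vectors into non-decreasing order. This does not decrease
$\alpha\cdot\beta$, and it preserves the bounds $\alpha_t,\beta_t\le|I_t|$,
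because the block sizes are non-decreasing. The vectors $\alpha^*,\beta^*$ of
the identity have the same totals as $\alpha,\beta$ and fill the blocks from the
last one backwards. So they are non-decreasing, and their tail sums are at least
those of $\alpha$ and $\beta$, respectively. Summation by parts gives
$\alpha\cdot\beta\le\alpha^*\cdot\beta\le\alpha^*\cdot\beta^*$.
\end{proof}

\section{Conic combinations of cut matrices in CDW normal form}\label{sec:conic}

Call an interval in $[n]$ \emph{proper} if its size is at least $2$ and at most
$n-1$. The weights (\ref{eq:weight}) of the proper intervals are the cut weights
of \cite{CDW}, and they serve to recognize the matrices $A$ of
Theorem~\ref{thm:comb}. For $1\le k<n$ and $s\ge2$, consider the proper
intervals of size at least $s$. Let $L_k(s)$ be the total weight of those ending
at $k$, and $R_k(s)$ the total weight of those starting at $k+1$. The proof
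below is a left-to-right version of the path removal argument in \cite{CDW}.

\begin{theorem}[{\cite[Section~4.2]{CDW}}]
A Robinson and Kalmanson matrix is the sum of a weak constant matrix and a conic
combination of cut matrices in CDW normal form if and only if
\begin{equation}\label{eq:LR}
L_k(s)~\le~R_k(s)\qquad\text{for } 2\le s\le k\le n-1.
\end{equation}
\end{theorem}

In \cite{CDW} the case $k=n-1$ appears in the remark following the statement.

\begin{proof}
Formulas (\ref{eq:weight}) and (\ref{eq:tele}) are mutually inverse linear maps
between the entries above the diagonal and the weights. Hence the weights of the
proper intervals determine a symmetric matrix up to a weak constant matrix.
Moreover, in a cut matrix a proper interval has weight $1$ if it is a block and
weight $0$ otherwise.

A \emph{chain} is a sequence of proper intervals of non-decreasing size, each
starting right after its predecessor, with the last one ending at $n$. The proper
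blocks of a cut matrix in CDW normal form, if there are any, form a chain, and
every chain arises in this way. So we must show that a non-negative vector of
weights on the proper intervals is a conic combination of incidence vectors of
chains if and only if it satisfies (\ref{eq:LR}).

Every chain satisfies (\ref{eq:LR}). For the converse, use induction on the
number of positive weights, the zero vector being trivial. Start with an
interval of positive weight whose left end is smallest. If the current interval
has size $a$ and ends at $k<n$, then $R_k(a)\ge L_k(a)>0$. So we can append the
shortest interval of positive weight that starts at $k+1$ and has size $b\ge a$.
This produces a chain. Subtract its smallest weight $\varepsilon$ from the
weights of all its intervals.

There are now fewer positive weights, and it remains to check (\ref{eq:LR}) for
those $k$ where $R_k$ has changed. Just before the first interval of the chain,
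$L_k$ is zero. At a junction with sizes $a\le b$, both sides drop by
$\varepsilon$ if $s\le a$, and neither changes if $s>b$. If $a<s\le b$, then by
the choice of $b$ the old weights satisfy
$R_k(s)=R_k(a)\ge L_k(a)\ge L_k(s)+\varepsilon$, so the inequality survives.
\end{proof}

\section{Conclusions}\label{sec:concl}

The down-benevolent QAP reduces to one inequality about subsets of $[n]$. That
inequality has a short proof because the circulant and the down-benevolent
matrices complement each other: the former are invariant under cyclic shifts,
and the latter are closed under deleting the last row and column. The method
needs non-negative interval weights, so it does not reach the theorem of Laurent
\& Seminaroti \cite{LS}, in which $A$ is an arbitrary Robinson matrix and $f$ is
non-increasing on $[1,n-1]$. It would be interesting to have an equally short
proof of that result.

\end{document}
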